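# Threshold Limits of an Event-Triggered Consensus Protocol with Jointly Connected Switching and Fixed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the relative threshold $\delta$ can be in the event-triggered state consensus protocol of Cheng, Wang, and Li. Consensus is known for $0<\delta<1$ when the agents are stabilizable and neutrally stable and the undirected graph is jointly connected. We show that this guarantee holds for all such agents and graphs exactly when $\delta\le1$. For agents of dimension at most $n$, there is a margin above one that does not depend on the network. Under switching, it lies between $54^{-2n}$ and $O(e^{-n/3})$. On fixed connected graphs, for agents with a skew-symmetric state matrix, it lies between $\Omega(n^{-6})$ and $O(n^{-1}\ln^2n)$. For these agents, switching therefore reduces a polynomial margin to an exponentially small one. Both upper bounds come from diverging networks of two single-input agents.

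## I. Introduction

Event-triggered coordination saves communication by letting an agent stay silent while its neighbors can predict its state well enough. In a widely used design, the agent broadcasts when its prediction error exceeds a fixed multiple of its disagreement with its neighbors [2]. This multiple, the relative threshold, determines how much error the network tolerates. Its admissible range is a basic feature of the protocol.

Relative thresholds for single integrators were developed in [3]–[5], and exponentially decaying thresholds in [6]. The two were combined for general linear agents, with adaptive gains, in [7]. For neutrally stable agents, consensus over jointly connected graphs was established under continuous communication in [8]. Cheng, Wang, and Li [1] obtained an event-triggered counterpart that uses no global information. Its relative threshold has the form used in [5], with a parameter $0<\delta<1$.

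This restriction comes from a pointwise estimate of the derivative of a Lyapunov function, and it looks conservative. Between two single integrators, for instance, the purely relative rule multiplies the disagreement by $1-\sqrt\delta$ at each event, so it works for all $\delta<4$. Pointwise decrease has been relaxed by dynamic triggers [9], performance barriers [10], and window-based rules [11]. These methods change the triggering rule. We are not aware of an earlier result that determines the limit of the rule in [1], or how that limit depends on switching.

In this paper we bound the limit from both sides. Let $\delta_n^{\rm sw}$ and $\delta_n^{\rm fix}$ be the infima of the thresholds at which consensus can fail on jointly connected and on fixed connected undirected graphs, respectively. Here the agents are controllable and have a skew-symmetric state matrix of size at most $n$. We prove that, for an absolute constant $C$ and all large $n$,
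$$54^{-2n}\le\delta_n^{\rm sw}-1\le Ce^{-n/3},\qquad \frac1{Cn^{6}}\le\delta_n^{\rm fix}-1\le\frac{C\ln^2n}{n}.\tag{1}$$

There are three contributions. First, Theorem 1 of [1] is extended beyond $\delta=1$ for all of its agents and networks. Second, counterexamples show that no dimension-free extension beyond $\delta=1$ exists, even without switching. Third, (1) separates switching graphs from fixed ones. We do not determine the best exponents in (1), and we do not treat the heterogeneous protocol of [1].

Switching topologies are studied in Section II and fixed topologies in Section III. Section IV finds the exact two-agent limit, $16/9$, for the oscillator simulated in [1]. Section V concludes.

## II. Event-Based Consensus with Switching Topologies

### A. Problem Formulation

Consider $N$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n .$$
They communicate over an undirected graph with adjacency entries $a_{ij}(t)\in\{0,1\}$ and degrees $d_i(t)$.

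**Assumption 1.** $(A,B)$ is stabilizable, and $e^{At}$ is bounded for $t\ge0$.

**Assumption 2.** The graph is piecewise constant with a dwell time $\tau>0$. For some $T>0$, its union over every interval of length $T$ is connected.

Choose an invertible matrix $\begin{bmatrix}E\\F\end{bmatrix}$ with $EA=XE$ and $FA=YF$, where $X$ is skew-symmetric and $Y$ is Hurwitz. Put $H=EB$ and $G=-H^TE$. The pair $(X,H)$ is controllable. We call an agent *lossless* if $A$ is skew-symmetric, $(A,B)$ is controllable, and $E=I$, so that $G=-B^T$.

If agent $i$ last broadcast at $t_k^i$, set $\tilde x_i(t)=e^{A(t-t_k^i)}x_i(t_k^i)$ and $e_i=\tilde x_i-x_i$. The protocol of [1] is
$$u_i=cG\sum_ja_{ij}(\tilde x_i-\tilde x_j),\tag{2}$$
$$f_i=4d_i\|G\|^2\|e_i\|^2-\delta\sum_ja_{ij}\|G(\tilde x_i-\tilde x_j)\|^2-\mu e^{-\nu t},\tag{3}$$
with $c,\delta,\mu,\nu>0$. Agent $i$ broadcasts at $t=0$, when its neighbor set changes, and when $f_i\ge0$. Agents that are due broadcast together, and the test is repeated until all $f_i<0$. Since $e_i=0$ implies $f_i<0$, no agent broadcasts twice at one instant.

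*Consensus* means that $x_i-x_j\to0$ for all $i,j$ and all initial states. Our objective is to find the values of $\delta$ that guarantee it.

### B. Event-Based Consensus Conditions

Define
$$y_{ij}=H^TE(\tilde x_i-\tilde x_j),\qquad z_{ij}=H^TE(x_i-x_j),\qquad m_i=\frac1{d_i}\sum_ja_{ij}y_{ij},$$
$$v_i=2Ee_i,\qquad p_i=H^Tv_i,\qquad s_i=4\|G\|^2\|e_i\|^2-\|p_i\|^2\ge0,$$
with $m_i=0$ if $d_i=0$. Then $u_i=-cd_im_i$, and between broadcasts of agent $i$,
$$\dot v_i=Xv_i+2cd_iHm_i.\tag{4}$$
With $\bar x$ the average state, let
$$D_{ij}=\|y_{ij}-m_i\|^2+\|m_i-p_i\|^2+s_i,\qquad D=\sum_{i,j}a_{ij}D_{ij},$$
$$Q=\sum_{i,j}a_{ij}\|y_{ij}\|^2,\qquad V=\frac12\sum_i\|E(x_i-\bar x)\|^2 .$$
These definitions give
$$z_{ij}=\tfrac12(y_{ij}-p_i)-\tfrac12(y_{ji}-p_j),\qquad\|z_{ij}\|^2\le D_{ij}+D_{ji}.\tag{5}$$

**Lemma 1.** Under Assumptions 1 and 2, for every $\delta>0$, solutions exist for all time and have no Zeno behavior. For every $R>0$,
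$$\frac4cV(R)+\int_0^RD\le(\delta-1)\int_0^RQ+C_0,\qquad C_0=\frac4cV(0)+\frac{N\mu}\nu.\tag{6}$$

*Proof.* The norm $\|\tilde x_i(t)\|$ is at most a constant times $\sup_{s\le t}\|x_i(s)\|$. By Gronwall's inequality, $x_i$, $\tilde x_i$, and $\dot e_i$ are bounded on bounded intervals, whatever the event times. After a reset, $f_i\ge0$ requires $4N\|G\|^2\|e_i\|^2\ge\mu e^{-\nu t}$. On a bounded interval, reaching this level takes a time bounded below, and there are finitely many switches. This proves the first statement.

Skew-symmetry of $X$, symmetry of the graph, and (5) give
$$\dot V=-\frac c2\sum_{i,j}a_{ij}z_{ij}^Ty_{ij}=-\frac c4\sum_{i,j}a_{ij}\big(\|y_{ij}-p_i\|^2+\|y_{ij}\|^2-\|p_i\|^2\big).$$
Since $m_i$ is a mean,
$$\sum_ja_{ij}\|y_{ij}-p_i\|^2=\sum_ja_{ij}(D_{ij}-s_i).$$
The condition $f_i\le0$ reads $d_i(\|p_i\|^2+s_i)\le\delta\sum_ja_{ij}\|y_{ij}\|^2+\mu e^{-\nu t}$. Hence $\frac4c\dot V\le-D+(\delta-1)Q+N\mu e^{-\nu t}$, and (6) follows. ∎

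**Lemma 2.** Under Assumptions 1 and 2, every solution with $\int_0^\infty Q<\infty$ satisfies $x_i-x_j\to0$ for all $i,j$.

*Proof.* By (2), (5), and (6), both $u_i$ and $a_{ij}z_{ij}$ belong to $L^2$. Since $Y$ is Hurwitz, $Fx_i\to0$. As $t\to\infty$, uniformly for $r\in[t-\tau,t+T+\tau]$,
$$E(x_i-x_j)(r)=e^{X(r-t)}E(x_i-x_j)(t)+o(1).$$
Each edge of the union graph over $[t,t+T]$ is present on a subinterval of length $\tau$ in this range. The integral of $\|z_{ij}\|^2$ over that subinterval is $o(1)$. The observability Gramian of $(H^T,X)$ over time $\tau$ is positive definite and $e^{Xr}$ is orthogonal, so $E(x_i-x_j)(t)=o(1)$ on each such edge. The union graph is connected, which finishes the proof. ∎

It thus suffices to bound $\int Q$ by $\int D$. The next lemma does this on one edge. It is an extrapolation estimate in the spirit of Turán's method [12].

For a polynomial $P$, let $\|P\|_1$ and $\|P\|_2$ be the norms of its coefficient vector. Its Mahler measure $\mathcal M(P)$ is the geometric mean of $|P|$ on the unit circle. It is multiplicative and satisfies the classical inequalities (see [13])
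$$|P(0)|\le\mathcal M(P)\le\|P\|_2,\qquad\|P\|_1\le2^{\deg P}\mathcal M(P).$$

**Lemma 3.** Let $X\in\mathbf R^{n\times n}$ be skew-symmetric and let $\gamma,\ell>0$. Let $y(t)=H^Te^{Xt}\eta$, let $m\in L^2(0,\ell)$, and let $\dot v=Xv+\gamma Hm$ with $v(0)=0$. Then, in the norm of $L^2(0,\ell)$,
$$\|y\|\le\frac{54^n}3\big(\|y-m\|+\|m-H^Tv\|\big).$$

*Proof.* Put $w=m-H^Tv$, and set $y,m,v,w$ to zero for $t<0$. Let
$$M=X+\gamma HH^T,\qquad v_0(t)=e^{M(t-\ell)}v(\ell),\qquad\varphi=H^Tv_0 .$$
For $t<\ell$,
$$\frac d{dt}\|v-v_0\|^2=2\gamma(m-\varphi-w)^T(m-\varphi).$$
Since $v(\ell)=v_0(\ell)$, the integral of the right side over any interval $[-r,\ell]$ is nonpositive. Thus $\|m-\varphi\|_{L^2(-\infty,\ell)}\le\|w\|$, and $g=y-\varphi$ satisfies
$$\|g\|_{L^2(-\infty,\ell)}\le\|y-m\|+\|w\|.\tag{7}$$

Let $h=\ell/(2n)$, $a(z)=\det(I-ze^{-hX})$, and $b(z)=\det(I-ze^{-hM})$. The eigenvalues of $X$ and $M$ have nonnegative real parts, so $\|ab\|_1\le4^n$. The Cayley–Hamilton theorem gives $a(e^{hX})=b(e^{hM})=0$.

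Fix $t_0\in[0,h)$ and one output coordinate. Write $y_k,\varphi_k,g_k$ for the samples at $t_0+kh$, $k\in\mathbf Z$, and let $S$ be the shift $(Sy)_k=y_{k+1}$. The sequence $r=a(S)y$ is supported on $-n\le k\le-1$. Since $b(S)\varphi=0$,
$$b(S)r=a(S)b(S)g.$$
The left side vanishes for $k\ge0$. For $k<0$, the right side involves only $g_j$ with $j<2n$. Therefore $P(z)=\sum_{j=0}^{n-1}r_{-1-j}z^j$ satisfies
$$\|bP\|_2\le4^n\Big(\sum_{j<2n}|g_j|^2\Big)^{1/2}.$$
Because $b(0)=1$, we also have $\|P\|_1\le2^{n-1}\mathcal M(bP)\le2^{n-1}\|bP\|_2$.

To recover $y$, put $a^*(z)=z^na(1/z)$. Then
$$a^*(z)\sum_{k\ge0}y_kz^k=\sum_{k=0}^{n-1}r_{k-n}z^k.$$
The polynomial $a^*$ is monic with all roots on the unit circle. The Taylor coefficients of $1/a^*$ are therefore bounded in modulus by those of $(1-z)^{-n}$. Using $\binom{3n-1}n\le\frac23(\frac{27}4)^n$, we obtain
$$\sum_{k=0}^{2n-1}|y_k|\le\binom{3n-1}n\|P\|_1\le\frac{54^n}3\Big(\sum_{j<2n}|g_j|^2\Big)^{1/2}.$$
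Square this inequality, integrate over $t_0$, sum over the coordinates, and apply (7). ∎

**Theorem 1.** Under Assumptions 1 and 2, the protocol (2), (3) achieves consensus for all $c,\mu,\nu>0$ whenever $0<\delta\le1+54^{-2n}$.

*Proof.* If $A$ is Hurwitz, then $G=0$ and the claim is immediate. Otherwise, fix $i,j$ and split $[0,R]$ at the broadcasts of these two agents. Consider a piece $I$ on which they are adjacent. On $I$, both degrees are constant and $y_{ij}$ has the form $H^Te^{Xt}\eta$. At the left endpoint, one of $v_i,v_j$ is zero.

Apply Lemma 3 to equation (4) for that agent. Since $X$ has size at most $n$,
$$\int_I\|y_{ij}\|^2\le\frac29\,54^{2n}\int_I(D_{ij}+D_{ji}).$$
Summing gives $\int_0^RQ\le\frac49\,54^{2n}\int_0^RD$. By (6), $\frac59\int_0^RD\le C_0$ for all $R$. Thus $\int_0^\infty Q<\infty$, and Lemma 2 applies. ∎

**Remark 1.** Like the condition $\delta<1$ of [1], this condition requires no knowledge of the network. It is independent of $N$, the degrees, $\tau$, $T$, $c$, and the frequencies of the agents.

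### C. Divergence Above the Threshold

Consider two single-input lossless agents, and put $\xi=x_1-x_2$. We have $e_2=-e_1$ and $f_1=f_2$, so the agents broadcast together. While the link is off, $\dot\xi=A\xi$. While it is on, measure time from the latest broadcast. Then $y=y_{12}$ and $e_1$ satisfy
$$y(t)=B^Te^{At}\xi(0),\qquad e_1(t)=c\int_0^te^{A(t-s)}By(s)\,ds,\qquad\xi(t)=e^{At}\xi(0)-2e_1(t).\tag{8}$$
Consequently,
$$\|\xi(t)\|^2=\|\xi(0)\|^2+4\Big(\|e_1(t)\|^2-c\int_0^ty^2\Big).\tag{9}$$
Replacing $(B,c,\mu)$ by $(B/\|B\|,c\|B\|^2,\mu/\|B\|^2)$ does not change the state trajectories. We take $\|B\|=1$ in this subsection.

**Assumption 3.** The agent is lossless and single-input, $n$ is even, and the eigenvalues of $A$ are $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_{n/2}$, with the $\omega_k$ linearly independent over the rationals.

We will find a direction in which one connection increases $\|\xi\|$. Switching then returns $\xi$ to that direction with almost no loss.

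A *pattern* is a finite sequence of on and off intervals of positive length that begins and ends with an off interval. Call a matrix $W$ *realizable* if, for each $\varepsilon>0$, some pattern satisfies
$$\|\xi_{\rm end}-W\xi_{\rm start}\|\le\varepsilon\|\xi_{\rm start}\|$$
for all starting states and times and all $\mu,\nu$. Products and limits of realizable matrices are realizable. The following lemma combines alternating projections [14] with the dragging of a state by successive projections, known from quantum measurement [15].

**Lemma 4.** Under Assumption 3, for any $c,\delta>0$ and any unit vectors $\zeta,\zeta'$, the matrix $\zeta'\zeta^T$ is realizable.

*Proof.* Identify $\mathbf R^n$ isometrically with $\mathbf C^{n/2}$ so that $A=\operatorname{diag}(\mathrm i\omega_k)$. By Kronecker's density theorem, the closure of $\{e^{At}:t>0\}$ is the group $\mathbf T$ of all diagonal unitary matrices. Every element of $\mathbf T$ is thus realizable by off intervals.

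An on interval of length $h$ begins with a broadcast. Whatever other events occur in it, $\xi(t)$ and $\tilde x_1(t)-\tilde x_2(t)$ both equal $\xi(0)+O(h)\|\xi(0)\|$. Place it between off intervals whose flows are within $h^2$ of $I$ and $e^{-Ah}$. This pattern maps $\xi$ to
$$(I-2chBB^T)\xi+O(h^2)\|\xi\|.$$
Repeating it $k$ times with $h=s/k$ and letting $k\to\infty$ shows that $e^{-2csBB^T}$ is realizable. Let $s\to\infty$ and conjugate by $\mathbf T$. Then $I-qq^T$ is realizable for every $q$ in
$$\mathbf TB=\{q:|q_k|=b_k\text{ for all }k\},$$
where $b_k=|B_k|>0$ by controllability.

The elements of $\mathbf TB$ orthogonal to $\zeta$ span $\zeta^\perp$. To see this, rotate the coordinates so that $\zeta$ is real. The vectors $(\pm\mathrm ib_k)_k$ span the imaginary subspace. The vectors $(\alpha_k+\mathrm i\sqrt{b_k^2-\alpha_k^2})_k$, with $\alpha$ small, real, and orthogonal to $\zeta$, supply the remaining directions.

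Choose a basis $q^{(1)},\dots,q^{(n-1)}$ of $\zeta^\perp$ among these vectors. The product of the projections $I-q^{(l)}q^{(l)T}$ fixes $\zeta$. It is a strict contraction on $\zeta^\perp$, because a vector whose norm it preserves is orthogonal to every $q^{(l)}$. Its powers converge to $\zeta\zeta^T$, which is therefore realizable.

Finally, multiply such projections at $k+1$ equally spaced points of a great-circle arc from $\zeta$ to $\zeta'$. If the arc has length $\vartheta$, the product is $\cos^k(\vartheta/k)\,\zeta'\zeta^T$. This tends to $\zeta'\zeta^T$. ∎

We say that the pair *diverges robustly* if there are a periodic switching signal satisfying Assumption 2 and a nonempty open set of initial states such that, for all $\mu,\nu>0$, $\|\xi\|$ grows at least geometrically along the multiples of the period.

**Lemma 5.** Let Assumption 3 hold. Suppose that a real polynomial $P$ of degree less than $n$ and a number $L>0$ satisfy
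$$2\Big|\int_0^sP\Big|<\sqrt\delta\,|P(s)|\quad(0\le s\le L),\qquad\Big(\int_0^LP\Big)^2>\int_0^LP^2.\tag{10}$$
Then the pair diverges robustly for every sufficiently large $c$.

*Proof.* By observability, there is a vector $\xi_c$ with $B^TA^k\xi_c=c^kP^{(k)}(0)$ for $0\le k<n$. Its norm is $O(c^{n-1})$. For $\xi(0)=\xi_c$, Taylor's theorem and (8) give, uniformly on $[0,L]$,
$$y(s/c)=P(s)+O(1/c),\qquad e_1(s/c)=B\int_0^sP+O(1/c).$$
Fix a large $c$. By (10), $2\|e_1\|<\sqrt\delta|y|$ on $[0,L/c]$, so (3) does not trigger there. This condition is open in $\xi(0)$ and invariant under scaling.

Let $\Gamma$ be the linear map $\xi(0)\mapsto\xi(L/c)$ in (8), and let $\xi_*=\xi_c/\|\xi_c\|$. By (9) and (10), $\|\Gamma\xi_*\|>1$. Put $\zeta=\Gamma\xi_*/\|\Gamma\xi_*\|$. Choose a closed ball $U$ about $\xi_*$, of radius $r\in(0,1)$, on which the no-trigger condition holds and $\zeta^T\Gamma\xi\ge\rho$ for some $\rho>1$.

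One period consists of an on interval of length $L/c$, followed by a pattern that realizes $\xi_*\zeta^T$ with accuracy $r/(2\|\Gamma\|)$. It maps $\xi\in U$ to within $r$ of $\alpha\xi_*$, where $\alpha=\zeta^T\Gamma\xi\ge\rho$. The image thus lies in $\alpha U$. The same estimates apply to every positive multiple of $U$. After $k$ periods, $\|\xi\|\ge(1-r)\rho^k$. ∎

**Theorem 2.** Let Assumption 3 hold with $n\ge4$, and let
$$\delta>(1-2e^{-n/3})^{-4}.$$
Then two agents using (2), (3) diverge robustly for every sufficiently large $c$.

*Proof.* Put $\theta=\sqrt\delta$ and $\Pi(t)=\sum_{k<n}t^k/k!$. For $0\le t\le n/3$,
$$0\le e^t-\Pi(t)\le e^{-n}\sum_{k\ge n}\frac{(et)^k}{k!}\le e^{-n+et}<1 .$$
Hence
$$e^t-2<\Pi(t)-1\le\int_0^t\Pi\le e^t-1<\Pi(t).$$
Take $P(s)=\Pi(2s/\theta)$ and $L=\theta n/6$. The first condition of (10) follows. Moreover,
$$\Big(\int_0^LP\Big)^2>\frac{\theta^2}4(e^{n/3}-2)^2>\frac\theta4e^{2n/3}\ge\int_0^LP^2 .$$
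Lemma 5 now applies. ∎

**Remark 2.** The bound in Theorem 2 tends to one as $n\to\infty$. Together with Theorem 1, this shows that the conclusion of [1, Theorem 1] holds for all of its agents, graphs, and gains if and only if $\delta\le1$. The dwell time and period of the diverging signal depend on the agent, $c$, and $\delta$.

## III. Event-Based Consensus with Fixed Topologies

### A. Problem Formulation

The construction above removes the link just after the agents have gained energy. We now ask how the margin changes when links cannot be removed.

**Assumption 4.** The agents are lossless, with any number of inputs, and the graph is fixed and connected.

Let $\delta_n^{\rm fix}$ be the infimum of those $\delta>0$ for which consensus fails under Assumption 4 for some agent of dimension at most $n$, some graph, and some $c,\mu,\nu>0$. Define $\delta_n^{\rm sw}$ in the same way, with the graph required only to satisfy Assumption 2. In this section, $C$ denotes absolute constants that may change from line to line.

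### B. Event-Based Consensus Conditions

If $D$ were zero, each error would grow exponentially until its reset. The free output of the agents would have to reproduce the corner created by that reset. The next lemma limits how well it can do so. Its proof uses the classical fact, due to Kronecker, that exponential sums generate kernels of finite rank.

**Lemma 6.** Let $g(t)=1-e^t$ for $t<0$ and $g(t)=0$ for $t\ge0$. Every linear combination $\Phi$ of at most $J$ complex exponentials satisfies
$$\|g-\Phi\|_{L^2(-1,1)}\ge C^{-1}J^{-3/2}.$$

*Proof.* Let $K_g$ and $K_\Phi$ be the operators on $L^2(0,1)$ with kernels $g(t-s)$ and $\Phi(t-s)$. The rank of $K_\Phi$ is at most $J$. The Hilbert–Schmidt norm of $K_g-K_\Phi$ is at most $\|g-\Phi\|_{L^2(-1,1)}$.

Integration by parts gives $K_g(\psi''-\psi')=\psi$ for $\psi\in C_c^\infty(0,1)$. Take $2J$ disjointly supported copies $\psi_k$ of a fixed bump function, scaled to width $1/(2J)$. Then $\|\psi_k''-\psi_k'\|\le CJ^2\|\psi_k\|$. Thus $\|K_gu\|\ge\|u\|/(CJ^2)$ on the $2J$-dimensional span of the functions $\psi_k''-\psi_k'$.

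The operator $K_\Phi$ vanishes on a $J$-dimensional subspace of this span. The Hilbert–Schmidt norm of the difference is therefore at least $\sqrt J/(CJ^2)$. ∎

**Lemma 7.** Let $A\in\mathbf R^{n\times n}$ be skew-symmetric, $\|B\|=1$, $\Sigma=(I-BB^T)^{1/2}$, and $\beta\in[\frac12,1]$. On $[0,R+1]$, let
$$\dot v=Av+v+w_1,\qquad\dot\xi=A\xi-\beta v+w_2 ,$$
where $w_1,w_2\in L^2$, $\xi$ is absolutely continuous, and $v$ is reset to zero at the times $0=t_0<\dots<t_K=R$. Then
$$\int_0^R\|v\|^2\le Cn^6\int_0^{R+1}\Delta,\qquad\Delta=\|w_1\|^2+\|w_2\|^2+\|B^T\xi\|^2+\|\Sigma v\|^2 .$$

*Proof.* Between resets, $\frac d{dt}\|v\|^2\ge\|v\|^2-\|w_1\|^2$. Hence
$$\int_0^R\|v\|^2\le\sum_{k=1}^K\|v(t_k^-)\|^2+\int_0^R\Delta .\tag{11}$$
If $t_k-t_{k-1}\le1$, variation of constants gives $\|v(t_k^-)\|^2\le C\int_{t_{k-1}}^{t_k}\Delta$. For the other indices, we claim that
$$\|v(t_k^-)\|^2\le Cn^6\int_{t_k-1}^{t_k+1}\Delta .\tag{12}$$
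These times $t_k$ are more than one apart, so each point lies in at most two of the windows. The lemma thus follows from (11) and (12).

To prove (12), move $t_k$ to zero. By homogeneity, assume that $q=v(0^-)$ is a unit vector. Put $\varepsilon^2=\int_{-1}^1\Delta$. All $O(\cdot)$ constants below are absolute.

On $[-1,0)$ there is no reset, so $v(t)=e^te^{At}q+O(\varepsilon)$. On $[0,1]$ we have $v(t)=O(\varepsilon)$, whatever further resets occur. With $\phi(t)=B^Te^{At}q$, it follows that
$$B^T\xi(t)=B^Te^{At}\xi(0)+\beta g(t)\phi(t)+O(\varepsilon),\qquad|t|\le1 .\tag{13}$$
We have $\|\phi(t)\|\le1$, and on $[-1,0)$,
$$0\le1-\|\phi\|^2\le(1-\|\phi\|^2)^{1/2}=\|\Sigma e^{At}q\|\le e\|\Sigma v\|+O(\varepsilon).$$
Multiplying (13) by $\phi^T/\beta$ therefore gives $\|g-\Phi\|_{L^2(-1,1)}=O(\varepsilon)$, where
$$\Phi(t)=-\beta^{-1}\phi(t)^TB^Te^{At}\xi(0).$$
This is a combination of at most $n^2$ exponentials. Lemma 6 yields $\varepsilon\ge C^{-1}n^{-3}$, which is (12). ∎

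**Theorem 3.** There is an absolute constant $\kappa>0$ such that, under Assumption 4, the protocol (2), (3) achieves consensus for all $c,\mu,\nu>0$ whenever $0<\delta\le1+\kappa n^{-6}$.

*Proof.* Normalize $\|B\|=1$ as in Section II-C, and rescale time so that $c=1$. Then $s_i=\|\Sigma v_i\|^2$.

Fix $R>0$ and an edge $\{i,j\}$ with $d_i\ge d_j$. On $[0,R)$, put
$$\xi=x_i-x_j,\qquad v=v_i,\qquad\beta=\frac{d_i+d_j}{2d_i},$$
$$w_1=Bm_i-v_i,\qquad w_2=-\beta w_1+\frac{d_j}{2d_i}B(m_i+m_j).$$
Extend these signals beyond $R$ by $v=w_1=w_2=0$ and $\dot\xi=A\xi$. In the time variable $2d_it$, they satisfy the equations of Lemma 7 with the matrix $A/(2d_i)$.

Before $R$, we have $\|w_1\|^2\le\|m_i-p_i\|^2+s_i\le D_{ij}$. Since $y_{ji}=-y_{ij}$, we also have $\|m_i+m_j\|^2\le2(D_{ij}+D_{ji})$. With (5), these bounds give $\Delta\le C(D_{ij}+D_{ji})$. After $R$, we have $\Delta\le\|\xi(R)\|^2$.

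Apply Lemma 7, return to the original time variable, and use $\|y_{ij}\|^2\le4D_{ij}+2\|v_i\|^2$. This gives
$$\int_0^R\|y_{ij}\|^2\le Cn^6\Big(\int_0^R(D_{ij}+D_{ji})+\frac{\|\xi(R)\|^2}{2d_i}\Big).$$
The last term in parentheses is at most $\|x_i-\bar x\|^2/d_i+\|x_j-\bar x\|^2/d_j$, evaluated at $R$. The sum of this expression over all edges is $2V(R)$. Thus, for an absolute constant $C_1$,
$$\int_0^RQ\le C_1n^6\Big(\int_0^RD+4V(R)\Big).$$
Take $\kappa=1/(2C_1)$. By (6), the expression in parentheses is at most $2C_0$ for every $R$. Lemma 2 gives consensus. ∎

**Remark 3.** Unlike Theorem 1, this proof uses the term $s_i$. It needs the norm in (3) to be the one conserved by $A$, which is why the agents are assumed lossless.

### C. Divergence Above the Threshold

We use two standard results.

- *Jackson kernel* [16, Ch. 7]. For an integer $K\ge2$, let $J_K$ be the probability density on $[-\ell,\ell]$ proportional to $\sin^4(K\pi s/2\ell)/\sin^4(\pi s/2\ell)$. Then $\int|s|J_K\le C\ell/K$. Since $J_K$ is a normalized square of the Fejér kernel, its multipliers $\kappa_k=\int J_K(s)e^{-\mathrm ik\pi s/\ell}ds$ lie in $(0,1)$ for $0<|k|\le2K-2$ and vanish for larger $|k|$.
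- *Strong stable manifold* [17, §5]. At a fixed point of a smooth map, let $\mathcal E^s$ be the sum of the generalized eigenspaces of the derivative for eigenvalues of modulus less than one. There is a local $C^1$ manifold tangent to $\mathcal E^s$ whose orbits stay near the fixed point and converge to it. Neither invertibility nor hyperbolicity is required.

**Theorem 4.** For every $\ell\ge1$, there are a single-input lossless agent of dimension $n\le C\ell^2e^\ell$ and a threshold $0<\delta\le\coth^2(\ell/2)$ with the following property. For $c=1$ and all $\mu,\nu>0$, two permanently linked agents using (2), (3) have a solution with unbounded $x_1-x_2$.

*Proof.* i) *An almost exponential output.* Put $y_0=(e^\ell+1)/2$. Define $\chi(t)=e^t-y_0$ on $[0,\ell]$, and extend it by $\chi(t+\ell)=-\chi(t)$. This function is continuous and $e^\ell$-Lipschitz. Choose $2\le K\le C\ell^2e^\ell$ such that $\eta=e^\ell\int|s|J_K$ satisfies $\eta(\ell+3)<1$. Let $y=y_0+J_K*\chi$.

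The derivative $\chi'$ is negative on $(-\ell,0)$ and $(\ell,2\ell)$. Thus $\chi'(t-s)\le e^t+e^\ell|s|$ for $t\in[0,\ell]$ and almost every $|s|\le\ell$. On $[0,\ell]$ we obtain $|y-e^t|\le\eta$ and $y'\le e^t+\eta$. In particular $y>0$, and
$$y^2-y'\int_0^ty\ge(e^t-\eta)^2-(e^t+\eta)(e^t-1+\eta\ell)\ge e^t(1-3\eta-\eta\ell)>0 .$$
Hence $\mathcal R(t)=y(t)^{-1}\int_0^ty$ has a positive derivative on $[0,\ell]$.

Let $\mathcal K$ be the set of odd $k$ with $|k|\le2K-2$, and put $\omega_k=k\pi/\ell$. Direct integration gives
$$y(t)=y_0+\sum_{k\in\mathcal K}y_ke^{\mathrm i\omega_kt},\qquad y_k=-\frac{2y_0\kappa_k}{\mathrm i\omega_k\ell(1-\mathrm i\omega_k)}\ne0 .$$
The odd harmonics are orthogonal on $[0,\ell]$, so for $k\in\mathcal K$,
$$\int_0^\ell ye^{-\mathrm i\omega_kt}dt=\frac{2y_0}{\mathrm i\omega_k}+\ell y_k=\ell y_k\frac{\kappa_k-1+\mathrm i\omega_k}{\kappa_k}.\tag{14}$$

ii) *An agent that amplifies this output.* For $\varepsilon>0$ and real numbers $\sigma_k=-\sigma_{-k}$, with $k\in\mathcal K\cup\{0\}$, put
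$$\omega_k^\varepsilon=\omega_k+\frac{\varepsilon\sigma_k}\ell,\qquad y^\varepsilon(t)=\sum_ky_ke^{\mathrm i\omega_k^\varepsilon t},\qquad\hat y_k=\int_0^\ell y^\varepsilon e^{-\mathrm i\omega_k^\varepsilon t}dt .$$
With $\rho=1+\varepsilon$, we seek $\sigma_k$ and $\beta_k=\beta_{-k}>0$ such that
$$y_k\big(1+\rho e^{-\mathrm i\omega_k^\varepsilon\ell}\big)=2\beta_k\hat y_k .\tag{15}$$
For positive $k\in\mathcal K$, write $\beta_k=\varepsilon\alpha_k$ and divide (15) by $\varepsilon y_k$. The resulting equations extend smoothly to $\varepsilon=0$. By (14), they read there
$$-1+\mathrm i\sigma_k=\frac{2\ell\alpha_k}{\kappa_k}(\kappa_k-1+\mathrm i\omega_k).$$
For each $k$ this is a nonsingular real linear system in $(\alpha_k,\sigma_k)$. Its solution has $\alpha_k=\kappa_k/(2\ell(1-\kappa_k))>0$. The implicit function theorem solves (15) for these $k$ and all small $\varepsilon$. Negative indices follow by conjugation.

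The equation for $k=0$ defines $\beta_0$. As $\varepsilon\to0$, it tends to $\bar\beta=y_0/\int_0^\ell y>0$, while all other $\beta_k$ tend to zero.

Take as state space the real Euclidean space of complex vectors $(\xi_k)_{k\in\mathcal K\cup\{0\}}$ with $\xi_{-k}=\bar\xi_k$. Its dimension is $2K-1$. Set
$$A=\operatorname{diag}(\mathrm i\omega_k^\varepsilon),\qquad B=(\sqrt{\beta_k})_k,\qquad\xi_*=(y_k/\sqrt{\beta_k})_k .$$
The operator $A$ is skew-symmetric, its eigenvalues are distinct, and all $\beta_k$ are positive. The agent is therefore lossless. For $\xi(0)=\xi_*$, the output in (8) is $y^\varepsilon$, and (15) says exactly that
$$\xi(\ell)=-\rho\,\xi_* .\tag{16}$$

iii) *The threshold.* Along this motion,
$$r_\varepsilon(t):=\frac{4\|B\|^2\|e_1(t)\|^2}{y^\varepsilon(t)^2}=\frac{4\sum_k\beta_k}{y^\varepsilon(t)^2}\sum_k\beta_k\Big|\int_0^ty^\varepsilon e^{-\mathrm i\omega_k^\varepsilon s}ds\Big|^2 .$$
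As $\varepsilon\to0$, this converges in $C^1[0,\ell]$ to $r_0=(2\bar\beta\mathcal R)^2$. The limit is strictly increasing, with $r_0'(\ell)>0$ and
$$\sqrt{r_0(\ell)}=\frac{2y_0}{y(\ell)}\le\frac{e^\ell+1}{e^\ell-\eta}<\coth(\ell/2).$$
Fix a small $\varepsilon>0$ and put $\delta=r_\varepsilon(\ell)$. Then $\delta\le\coth^2(\ell/2)$, $r_\varepsilon<\delta$ on $[0,\ell)$, and $r_\varepsilon'(\ell)>0$.

iv) *The time-dependent term.* Let $\xi$ be the disagreement at a broadcast, and let $\bar\mu$ be the value of $\mu e^{-\nu t}$ at that instant. The time to the next broadcast is the first zero $h(\xi,\bar\mu)$ of
$$4\|B\|^2\|e_1(t)\|^2-\delta\,(B^Te^{At}\xi)^2-\bar\mu e^{-\nu t}.$$
By iii), this zero equals $\ell$ and is simple at $(\xi_*,0)$. Hence $h$ is smooth near that point, for either sign of $\bar\mu$. Let $\xi^+$ be the disagreement after time $h$, and define
$$\Psi(\xi,\bar\mu)=\big(-\xi^+/\rho,\ \bar\mu e^{-\nu h(\xi,\bar\mu)}/\rho^2\big).$$
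By (16), $(\xi_*,0)$ is a fixed point of $\Psi$.

The coordinate $\bar\mu$ is a left eigenvector of the derivative there, with eigenvalue $e^{-\nu\ell}/\rho^2\in(0,1)$. It therefore does not vanish identically on $\mathcal E^s$. The strong stable manifold thus contains a point with $\bar\mu>0$, whose orbit $(\xi^{(k)},\bar\mu^{(k)})$ converges to $(\xi_*,0)$.

The event dynamics commute with the scalings $(\xi,\bar\mu)\mapsto(\lambda\xi,\lambda^2\bar\mu)$, $\lambda\ne0$. Choose $\lambda$ with $\lambda^2\bar\mu^{(0)}=\mu$, and start from the disagreement $\lambda\xi^{(0)}$. At the $k$th broadcast, the disagreement is $\lambda(-\rho)^k\xi^{(k)}$, which is unbounded. ∎

**Remark 4.** The bounds (1) now follow. Theorems 1 and 3 give the lower bounds. Theorem 2, in dimension $n$ or $n-1$, gives the upper bound for switching graphs. Theorem 4, with $e^\ell=n/(C\ln^2n)$, gives the upper bound for fixed graphs. In particular, for large $n$, the threshold $1+\kappa n^{-6}$ is safe for all lossless agents of dimension at most $n$ on every fixed connected graph, but fails for two such agents with a periodic link.

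**Remark 5.** The counterexamples are not specific to degree one. On the complete bipartite graph $K_{d,d}$, give the agents on each side a common initial state and, in the switching case, switch all edges together. The dynamics are those of a pair with $(c,\mu)$ replaced by $(cd,\mu/d)$. The upper bounds in (1) therefore hold at every degree $d$.

## IV. An Exactly Solvable Example

**Example 1.** Consider two copies of the oscillator used in [1, Example 1],
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
If $\delta<16/9$, they reach consensus for all $c,\mu,\nu>0$ and every signal satisfying Assumption 2. If $\delta>16/9$, they diverge robustly for all large $c$.

For divergence, choose $4/3<L<\sqrt\delta$ and $P(s)=s+\varepsilon$. Since $L^4/4>L^3/3$, both conditions in (10) hold for small $\varepsilon>0$. Lemma 5 applies.

For consensus, we first show that a nonnegative concave function $q$ on an interval, with maximum $M$, satisfies
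$$M\int q\le\frac32\int q^2 .\tag{17}$$
The length $\lambda(s)$ of $\{q>s\}$ is concave on $[0,M)$, so $\lambda(s)/(M-s)$ is nondecreasing. The function $(6s-2M)(M-s)$ has integral zero on $[0,M]$ and changes sign once, from negative to positive. Hence
$$3\int q^2-2M\int q=\int_0^M(6s-2M)\lambda(s)\,ds\ge0.$$

Now put $\gamma(t)=\sqrt\mu\,e^{-\nu t/2}$. Let $[a,b)$ begin with a broadcast, contain no other broadcast, and have the link on. Values at $b$ are left limits. On this interval, $2\|e_1\|\le\sqrt\delta|y|+\gamma$. Let $a'$ be the last zero of $y$ in $[a,b]$, with $a'=a$ if there is none. Since $\gamma$ decreases, (8) gives
$$\|e_1(a')\|^2\le\frac c2\int_a^b\gamma|y|,\qquad\|e_1(b)\|\le\|e_1(a')\|+c\int_{a'}^b|y| .$$
Because $y''=-y$, the function $|y|$ is concave on $[a',b]$. By (17),
$$\|e_1(b)\|^2\le\|e_1(b)\|\,\|e_1(a')\|+\frac{3\sqrt\delta}4\,c\int_a^by^2+\frac c2\int_a^b\gamma|y| .$$
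If $\sqrt\delta<4/3$, Young's inequality yields
$$\|e_1(b)\|^2\le\alpha c\int_a^by^2+C'\int_a^b\gamma^2,$$
with $\alpha<1$ and $C'$ independent of the interval. Summing (9) over all such intervals gives $\int_0^\infty Q<\infty$. Lemma 2 then gives consensus.

## V. Conclusion

For stabilizable, neutrally stable agents on jointly connected undirected graphs, the exact dimension-free range of the threshold in [1] is $0<\delta\le1$. In dimension $n$, this range can be enlarged by $e^{-\Theta(n)}$ and no more. For lossless agents on fixed connected graphs, the enlargement is $n^{-\Theta(1)}$. The best exponents in these two laws remain open, as does the fixed-graph margin when the norm in the triggering function is not conserved by the agent.
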